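# Tight and Horizon-Free Regret for Bandit Multi-linear DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit maximization of monotone multi-linear DR-submodular functions in dimension $d$. Wan, Zhang, Chen, Sun and Zhang (2023) proved a $(1-1/e)$-regret bound of $O(\nu d^{4/3}T^{2/3}\log T)$, where $\nu$ is a barrier parameter, and asked whether $T^{2/3}$ is optimal. We show that it is optimal up to a polynomial horizon, after which the regret stops growing.

On a down-closed body that contains a $1/\kappa$ scaling of its bounding box, we obtain regret $O(\min\{T,(dT)^{2/3},d^2\kappa^2\}\log 2\kappa)$. One can always take $\kappa\le d$. We prove a lower bound that matches up to the logarithm, for every $T$ and every $\kappa$ between a large constant and order $\sqrt{d/\log d}$. On an arbitrary convex body containing the origin, we obtain regret $O(\nu d^5\log^3 2d)$ for every $T$. This last bound needs neither multi-linearity nor Lipschitz or smoothness constants.

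## 1 Introduction

DR-submodular functions model diminishing returns on continuous domains. In the bandit version of their maximization problem, the learner sees only the value of the point it plays. It competes with a $1-1/e$ fraction of the reward of the best fixed point.

Zhang et al. (2019) and Niazadeh et al. (2021) obtained regret of order $T^{8/9}$ and $T^{5/6}$, respectively. Wan et al. (2023) improved this to $O(\nu d^{1/2}T^{3/4}\log T)$ for smooth functions. Their main theorem gives $O(\nu d^{4/3}T^{2/3}\log T)$ for multi-linear functions, a class to which they reduce several discrete submodular bandits.

The exponent $2/3$ comes from exploration: the gradients needed for the ratio $1-1/e$ must be estimated at points of low reward. We show that this cost is unavoidable, but that it need only be paid for polynomially many rounds.

For the upper bounds, we reduce the problem to online linear optimization at a ratio strictly above $1-1/e$. If the current point overlaps the comparator, the usual analysis has slack. If it does not, a small bonus on the coordinates neglected by the learner helps the comparator more than the learner, which again gives slack. This surplus pays for a constant rate of exploration.

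For the lower bound, the difficulty is that approximate regret can be negative, so a learner may recover its exploration cost later. We construct an instance in which exploration costs a constant per round, while everything the learner can discover is worth only a small amount per round.

**More related works.** Wan and Zhang (2026) and Quinn and Aggarwal (2026) obtain regret of order $(nr^2)^{1/3}T^{2/3}$, up to logarithms, for set functions on rank-$r$ matroids with $n$ elements. For a cardinality constraint $k$, Nikolaou and Terzi (2026) obtain $O(k\sqrt{nT\log(n/k)})$ by spending the gap between $1-(1-1/k)^k$ and $1-1/e$ on exploration.

Quinn and Aggarwal (2026) show, for discrete problems, that a linearization gives horizon-independent regret at every smaller ratio. In particular they get such a bound at $1-1/e$ under a cardinality constraint. We use the same principle. Our contribution to it is a linearization above $1-1/e$ on every convex body containing the origin. Offline, Feldman, Naor and Schwartz (2011) obtained ratios above $1-1/e$ for dense packing polytopes. Using a bonus to create negative regret terms is familiar from adversarial bandits (Lee et al., 2020; Zimmert and Lattimore, 2022).

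Tajdini, Jain and Jamieson (2024) prove a $T^{2/3}$-type lower bound against a stronger greedy benchmark. It does not bound the $(1-1/e)$-regret. Our construction builds on the functions with a hidden optimum of Nemhauser and Wolsey (1978) and Vondrák (2013).

### 1.1 Bandit Optimization Model

Throughout, $\alpha=1-1/e$. Inequalities between vectors, the product $\circ$ and the positive part $(\cdot)_+$ are coordinatewise, and $a\wedge b=\min\{a,b\}$. We rescale the box on which rewards are defined to $[0,1]^d$.

**Assumption 1.1.** The action set $\mathcal K\subseteq[0,1]^d$ is compact and convex, has nonempty interior, and contains $0$.

We consider two reward classes.

- $\mathcal F_{DS}$ consists of the $C^1$ functions on $[0,1]^d$ with $f(0)=0$ and $f\le M$ on $\mathcal K$ that are monotone and DR-submodular. This means $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$.
- $\mathcal F_{MDS}$ consists of the multi-linear functions in $\mathcal F_{DS}$.

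An oblivious adversary fixes $f_1,\dots,f_T$. In round $t$ the learner plays $y_t\in\mathcal K$ and observes $Y_t=f_t(y_t)$. Its regret is
$$\mathcal R_{\alpha}(T)=\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf_t(y_t),\qquad \mathrm{OPT}=\max_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Our upper bounds hold more generally for any $Y_t\in[0,M]$ with conditional mean $f_t(y_t)$. Our lower bound uses exact values.

**Definition 1.2 (Box ratio).** The set $\mathcal K$ is *down-closed* if $0\le x\le y\in\mathcal K$ implies $x\in\mathcal K$. For such a set, let $\bar x_i=\max_{y\in\mathcal K}y_i$. Its *box ratio* is the least $\kappa\ge1$ with $\bar x/\kappa\in\mathcal K$.

Averaging the points $\bar x_ie_i$ shows that $\kappa\le d$. For a product of standard simplexes, $\kappa$ is the largest dimension of a factor.

### 1.2 Our Results

Let $\mathcal R^*(d,\kappa,T)$ be the minimax regret for $\mathcal F_{MDS}$ on the worst down-closed body in dimension $d$ with box ratio at most $\kappa$.

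**Main Theorem.** There are absolute constants $c,C,\kappa_0>0$ such that, for $d\ge2$, $\kappa_0\le\kappa\le c\sqrt{d/\ln d}$ and all $T\ge1$,
$$c\ \le\ \frac{\mathcal R^*(d,\kappa,T)}{M\min\{T,\ (dT)^{2/3},\ d^2\kappa^2\}}\ \le\ C\ln(2\kappa).$$
The upper bound holds for every $\kappa\ge1$.

This combines Theorems 3.3 and 5.1. Table 1 lists the other results.

*Table 1. Bounds on the $(1-1/e)$-regret for $M=1$. The notation $\widetilde O$ hides powers of $\log d$ and no function of $T$.*

| Problem | This paper | Wan et al. (2023) |
|---|---|---|
| Multi-linear, down-closed body | $\widetilde O(\min\{(dT)^{2/3},d^2\kappa^2\})$ | $O(\nu d^{4/3}T^{2/3}\log T)$ |
| Multi-linear, any body | $\widetilde O(\min\{\nu^{1/3}dT^{2/3},\nu d^5\})$ | $O(\nu d^{4/3}T^{2/3}\log T)$ |
| DR-submodular, any body | $\widetilde O(\min\{\nu^{1/4}d^{1/2}T^{3/4},\nu d^5\})$ | $O(\nu d^{1/2}T^{3/4}\log T)$, if smooth |
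| Sequential submodular, $n$ items | $\widetilde O(\min\{n^{4/3}T^{2/3},n^6\})$ | $O(n^{10/3}T^{2/3}\log T)$ |

In summary:

- We determine the minimax regret at all horizons, up to a factor $\log\kappa$, in the stated range of $\kappa$.
- Over all down-closed bodies, the minimax regret is $\widetilde\Theta(M\min\{T,(dT)^{2/3}\})$ for large $d$ and $T\le d^{7/2}$. Its supremum over $T$ lies between $\widetilde\Omega(Md^3)$ and $\widetilde O(Md^4)$. We do not close this last gap.
- Under Assumption 1.1 alone, the regret for all of $\mathcal F_{DS}$ is at most $M$ times a polynomial in $d$.

## 2 Preliminary

### 2.1 Regularized Follow the Leader

Let $\Phi$ be either a $\nu$-self-concordant barrier of $\mathcal K$ or the function $-\sum_i\ln x_i$. Write $H_x=(\nabla^2\Phi(x))^{-1/2}$ and $\|h\|_{x,*}=\|H_xh\|_2$. Given vectors $\hat h_1,\hat h_2,\dots$, Regularized Follow the Leader (RFTL) outputs
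$$x_t=\arg\min_{x\in\mathcal K}\Big(\Phi(x)-\eta\sum_{s<t}\langle\hat h_s,x\rangle\Big).$$
The following bound is essentially due to Abernethy, Hazan and Rakhlin (2008). Appendix A includes a proof.

**Lemma 2.1.** If $\eta\|\hat h_t\|_{x_t,*}\le1/2$ for all $t$, then every $y\in\mathcal K$ with $\Phi(y)<\infty$ satisfies
$$\sum_t\langle\hat h_t,y-x_t\rangle\le\frac{\Phi(y)-\Phi(x_1)}\eta+\eta\sum_t\|\hat h_t\|_{x_t,*}^2.$$

For a barrier of $\mathcal K$ we also use two facts from Nesterov and Nemirovskii (1994):

- $x+H_xv\in\mathcal K$ for every interior point $x$ and $\|v\|_2\le1$;
- $\Phi((1-\varepsilon)y+\varepsilon x_1)-\Phi(x_1)\le\nu\ln(1/\varepsilon)$ for $y\in\mathcal K$ and $\varepsilon\in(0,1)$.

A barrier with $\nu\le d$ always exists (Lee and Yue, 2021).

### 2.2 The Non-oblivious Technique

Every $f\in\mathcal F_{DS}$ is concave along nonnegative directions. Hence $z\mapsto f(zx)$ is concave and $f(zx)\ge zf(x)$ for $z\in[0,1]$. Together with monotonicity, concavity also gives
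$$f(y)-f(x)\le f(x+(y-x)_+)-f(x)\le\langle\nabla f(x),(y-x)_+\rangle.\tag{1}$$

The non-oblivious technique (Filmus and Ward, 2014; Zhang et al., 2022) applies (1) at $zx$, bounds $(y-zx)_+$ by $y$, and integrates against $e^{z-1}$. This bounds $\alpha f(y)-f(x)$ by a linear function of $y-x$, which is a linearization in the sense of Pedramfar and Aggarwal (2024). We will keep part of the difference between $(y-zx)_+$ and $y$.

## 3 Bandit Monotone Multi-linear DR-Submodular Maximization

In this section $\mathcal K$ is down-closed with box ratio $\kappa$. Proofs are in Appendix B. Put $\lambda=1/(4\kappa)$ and $\beta=\lambda/4$, and define
$$a_i(x,z)=1+\lambda z\,\mathbb I[x_i<\lambda\bar x_i],\qquad W(z)=\exp\Big(-(1-\beta)\int_z^1(1+\lambda s)\,ds\Big).$$
The factor $a_i$ is the bonus on small coordinates. For $\varepsilon\in(0,1/4]$, let
$$h_f(x)=\int_\varepsilon^{1-\varepsilon}W(z)\,a(x,z)\circ\nabla f(zx)\,dz.$$

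**Lemma 3.1.** Let $f\in\mathcal F_{DS}$ and $x,y\in\mathcal K$. Put $y'=(1-\beta)y+\beta\bar x/\kappa\in\mathcal K$. Then
$$\langle h_f(x),y'-x\rangle\ge\Big(\alpha+\frac1{60\kappa}-\frac52\varepsilon\Big)f(y)-f(x).$$

For multi-linear $f$, deleting coordinates at random estimates all entries of $h_f(x)$ from one value. This is a score-function estimator.

> **Algorithm 1.** Run RFTL with $\Phi(x)=-\sum_i\ln x_i$ and $\eta=\varepsilon^2/(16Md)$. In round $t$:
>
> 1. With probability $1-\varepsilon$, play $x_t$ and set $\hat h_t=0$.
> 2. Otherwise, draw $z\in(0,1)$ with density $1/(\pi\sqrt{z(1-z)})$, and then independent $\xi_1,\dots,\xi_d\sim\mathrm{Bernoulli}(z)$. Play $x_t\circ\xi$ and set
> $$\hat h_{t,i}=\frac\pi\varepsilon\,\mathbb I[\varepsilon\le z\le1-\varepsilon]\;W(z)\,a_i(x_t,z)\,\frac{Y_t\,(\xi_i-z)}{x_{t,i}\sqrt{z(1-z)}}.$$

Every action is feasible because $\mathcal K$ is down-closed. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds.

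**Lemma 3.2.** If $f_t\in\mathcal F_{MDS}$, then

- (i) $\mathbb E_t\hat h_t=h_{f_t}(x_t)$;
- (ii) $\eta\|\hat h_t\|_{x_t,*}\le1/2$ and $\eta\,\mathbb E_t\|\hat h_t\|^2_{x_t,*}\le\varepsilon f_t(x_t)$.

Both the exploration cost and the variance term are therefore an $\varepsilon$ fraction of the reward. They can be charged to the surplus $1/(60\kappa)$.

**Theorem 3.3.** For rewards in $\mathcal F_{MDS}$ and $\varepsilon\in(0,1/4]$, Algorithm 1 satisfies
$$\mathbb E\sum_tf_t(y_t)\ge\Big(\alpha+\frac1{60\kappa}-5\varepsilon\Big)\mathrm{OPT}-\frac{32Md^2\ln(4\kappa)}{\varepsilon^2}.$$
For a suitable $\varepsilon$,
$$\mathcal R_\alpha(T)=O\Big(M\min\big\{T,\ (dT)^{2/3}\ln^{1/3}(4\kappa),\ d^2\kappa^2\ln(4\kappa)\big\}\Big).$$
The choice $\varepsilon=1/(300\kappa)$ gives the last bound without knowledge of $T$.

**Computational cost.** Each round solves one convex program over $\mathcal K$, as in Wan et al. (2023), and uses $O(d)$ further operations.

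## 4 Bandit DR-Submodular Maximization on General Bodies

We now drop multi-linearity and down-closedness. Proofs are in Appendix C.

On a general body, changing a single coordinate may be infeasible. We therefore use an additive bonus proportional to the observed reward, in the direction $b(x)=(1/x_i)_{i\le d}$. In this section, put
$$\omega=\frac1{12800d},\qquad\mu=\frac{\omega}{100d},\qquad\theta(z)=8\omega\,\mathbb I[\tfrac18\le z\le\tfrac14],$$
$$W(z)=\exp\Big(-\int_z^1(1+\theta(s))\,ds\Big),\qquad h_f(x)=\int_\varepsilon^1W(z)\nabla f(zx)\,dz.$$

**Lemma 4.1.** There are numbers $B\ge A\ge1/2$, depending only on $d$, with $A/B\ge\alpha+\omega/25$ and the following property. For all $f\in\mathcal F_{DS}$, $x\in\operatorname{int}\mathcal K$, and $X,y\in\mathcal K$ with $X\ge x/2$,
$$\langle h_f(X),y-X\rangle+\mu f(X)\langle b(x),y-x\rangle\ge(A-\varepsilon)f(y)-Bf(X).$$

We estimate $h_f$ by ellipsoidal sampling (Abernethy et al., 2008; Saha and Tewari, 2011; Wan et al., 2023).

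> **Algorithm 2.** Let $\varepsilon\in(0,1/4]$, $\delta=\sqrt\varepsilon$ and $\Lambda=\ln(1/\varepsilon)$. Run RFTL with a $\nu$-self-concordant barrier of $\mathcal K$ and $\eta=\varepsilon^3/(4\Lambda^2d^2M)$. In round $t$, with $H=H_{x_t}$:
>
> 1. With probability $1-\varepsilon$, draw $v$ uniformly from the unit ball. Play $x_t+\delta Hv$ and set $\hat h_t=\mu Y_t\,b(x_t)/(1-\varepsilon)$.
> 2. Otherwise, draw $v$ uniformly from the unit sphere and $z\in[\varepsilon,1]$ with density $1/(\Lambda z)$. Play $z(x_t+\delta Hv)$ and set $\hat h_t=\frac{\Lambda d}{\varepsilon\delta}W(z)Y_tH^{-1}v$.

All actions lie in $\mathcal K$, by Section 2.1 and because $0\in\mathcal K$. Let $\bar f_t$ be the conditional expected reward of step 1. No smoothness constant appears below, because the integration over $z$ already controls the bias.

**Lemma 4.2.** If $f_t\in\mathcal F_{DS}$, then

- (i) $\langle\mathbb E_t\hat h_t,y-x_t\rangle\ge(A-\varepsilon)f_t(y)-(B+8\varepsilon)\bar f_t$ for all $y\in\mathcal K$;
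- (ii) $\eta\|\hat h_t\|_{x_t,*}\le1/2$ and $\eta\,\mathbb E_t\|\hat h_t\|_{x_t,*}^2\le\varepsilon\bar f_t$.

**Theorem 4.3.** Under Assumption 1.1, for rewards in $\mathcal F_{DS}$, Algorithm 2 satisfies
$$\mathbb E\sum_tf_t(y_t)\ge\Big(\alpha+\frac\omega{25}-22\varepsilon\Big)\mathrm{OPT}-\frac{8M\nu d^2\ln^3(1/\varepsilon)}{\varepsilon^3}.$$
For a suitable $\varepsilon$,
$$\mathcal R_\alpha(T)=O\Big(M\min\big\{\nu^{1/4}d^{1/2}T^{3/4}\ln^{3/4}(2d),\ \nu d^5\ln^3(2d)\big\}\Big).$$
In particular, $\mathcal R_\alpha(T)=O(M\nu^{1/3}dT^{2/3}\ln 2d)$.

## 5 A Matching Lower Bound

**Theorem 5.1.** There are absolute constants $c,\kappa_0>0$ with the following property. If $d\ge2$ and $\kappa_0\le\kappa\le c\sqrt{d/\ln d}$, there is a product of standard simplexes $\mathcal K\subseteq[0,1]^d$ with box ratio at most $\kappa$ on which, for every $T$ and every learner, some sequence in $\mathcal F_{MDS}$ forces
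$$\mathcal R_\alpha(T)\ge cM\min\{T,\ (dT)^{2/3},\ d^2\kappa^2\}.$$
The functions in this sequence are multi-linear extensions of monotone submodular set functions with values in $[0,M]$.

As in our upper bounds, the rewards are normalized by their values and not by a Lipschitz constant.

The proof is in Appendix D. It uses rewards $Z_tG_0+\delta G_1$, where $Z_t$ is a random scalar and $\delta$ is small.

- The optimum of $G_0$ cannot be found within the horizon. The learner gets a ratio of at most $\alpha+O(1/\kappa)$ on $G_0$, and it loses a constant whenever it leaves a constant fraction of its budget unused.
- On $G_1$, an uninformed learner gets a ratio strictly below $\alpha$. To do better it must learn $\Omega(d)$ hidden bits. These bits affect the feedback only at actions that are costly for $G_0$, and there the noise from $Z_t$ masks them.

Learning thus costs order $d^2/\delta^2$, and not learning costs order $\delta T$. We balance the two subject to $\delta=\Omega(1/\kappa)$.

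## 6 Applications on Adversarial Submodular Bandits

We combine Algorithm 1 with the extension mappings of Wan et al. (2023). The proof is in Appendix E. All set functions here are monotone, submodular and zero on the empty set, and rewards lie in $[0,M]$.

In the *partition matroid problem*, the learner picks at most $r_k$ elements from each part $G_k$ of the ground set. In the *sequential problem*, it fills $n$ positions from $n$ items, one of which is a dummy with no value. Repetitions are allowed. The reward is $\sum_lg_l(\text{set of the first } l \text{ items})$.

**Corollary 6.1.**

- (i) The bound of Theorem 3.3 holds for the partition matroid problem, with $d=\sum_kr_k|G_k|$ and $\kappa=\max_k|G_k|$.
- (ii) For partition matroids with unit capacities, $n$ elements and parts of size at most $\kappa$, where $\kappa_0\le\kappa\le c\sqrt{n/\ln n}$, the minimax regret is $M\min\{T,(nT)^{2/3},n^2\kappa^2\}$ up to a factor $O(\log\kappa)$.
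- (iii) The sequential problem admits regret $O(M\min\{n^{4/3}T^{2/3},n^6\}\log 2n)$.

## 7 Conclusion

The $T^{2/3}$ rate for multi-linear DR-submodular bandits is optimal over a polynomial range of horizons, and the regret is bounded afterwards. In the range of the Main Theorem, the transition occurs near $T=d^2\kappa^3$.

Two questions remain. For box ratios well above $\sqrt d$, the largest regret over all horizons is only known to lie between $\widetilde\Omega(Md^3)$ and $\widetilde O(Md^2\kappa^2)$. We also do not know whether general bodies, or rewards that are not multi-linear, are strictly harder.

## A Technical Lemmas

**Proof of Lemma 2.1.** Let $\Psi_t$ be the objective minimized by $x_t$. Write $r=\|H_{x_t}^{-1}(x-x_t)\|_2$ for the local distance from $x_t$ to $x$. Self-concordance gives (Nesterov, 2004, Theorem 4.1.7)
$$\Psi_t(x)\ge\Psi_t(x_t)+\langle\nabla\Psi_t(x_t),x-x_t\rangle+r-\ln(1+r).$$
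For $x\in\mathcal K$, the inner product is nonnegative by optimality of $x_t$. With $a=\eta\|\hat h_t\|_{x_t,*}\le1/2$, we have
$$\max_{r\ge0}\big(ar-r+\ln(1+r)\big)=-a-\ln(1-a)\le a^2.$$
Hence $\Psi_{t+1}(x_{t+1})\ge\Psi_t(x_t)-\eta\langle\hat h_t,x_t\rangle-a^2$. Sum over $t$ and use $\Psi_{T+1}(x_{T+1})\le\Psi_{T+1}(y)$. ∎

Write $x(A)=\sum_{i\in A}x_i$. Let $R\sim x$ be the random set containing each $i$ independently with probability $x_i$.

**Lemma A.1.** If $\tau\ge3$ and $x(A)\le\tau/8$, then $\Pr(|R\cap A|>\tau)\le2^{2-\tau}\Pr(R\ne\emptyset)$.

*Proof.* Let $j=\lceil\tau\rceil$ and $a=x(A)$. A union bound over $j$-subsets bounds the left side by
$$a^j/j!\le(ea/j)^j\le(a\wedge1)\,2^{1-j}.$$
Also $\Pr(R\neq\emptyset)\ge1-e^{-a}\ge(a\wedge1)/2$. ∎

The *affinity* of two laws is $\int\sqrt{dP\,dQ}$. Their total variation distance is at most $\sqrt{1-\text{affinity}^2}$.

**Lemma A.2.** Let $Z$ have density $\psi(z)=2\sin^2(\pi z)$ on $[0,1]$.

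- (i) The laws of $Z$ and $Z+s$ have affinity at least $1-5s^2$.
- (ii) For $\sigma>0$, the laws of $\sigma Z+a$ and $\sigma'Z+a'$ have total variation distance $O((|\sigma-\sigma'|+|a-a'|)/\sigma)$.

*Proof.* Extend $\psi$ by zero. The function $\sqrt\psi$ is Lipschitz and its derivative has $L^2$ norm $\pi$. So one minus the affinity equals $\frac12\|\sqrt\psi-\sqrt\psi(\cdot-s)\|_2^2\le\pi^2s^2/2$, proving (i).

For (ii), normalize to $\sigma=1$ and $a=0$. We may assume $|\sigma'-1|+|a'|\le1/2$. Both densities are then supported in $[-1,2]$. They differ pointwise by $O(|\sigma'-1|+|a'|)$, because $\psi$ is bounded and Lipschitz. ∎

## B Missing Proofs in Section 3

**Proof of Lemma 3.1.** Let $\varphi(z)=f(zx)$. Fix $z$ and write $g=a(x,z)\circ\nabla f(zx)\ge0$.

We claim that $(1+\lambda z)(y_i-zx_i)_+\le a_i(x,z)y_i$ for every $i$. If $x_i<\lambda\bar x_i$, this is immediate. Otherwise $x_i\ge\lambda y_i$, and the left side is at most $(1+\lambda z)(1-\lambda z)y_i\le y_i$. By (1),
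$$\langle g,y\rangle\ge(1+\lambda z)(f(y)-\varphi(z)).$$

On the coordinates that receive a bonus, $\lambda zx_i\le\lambda^2\bar x_i=\beta\bar x_i/\kappa$. Therefore
$$\langle g,x\rangle\le\varphi'(z)+\beta\langle g,\bar x/\kappa\rangle.$$
Combining the two displays gives
$$\langle g,y'-x\rangle\ge(1-\beta)(1+\lambda z)(f(y)-\varphi(z))-\varphi'(z).$$
After multiplication by $W(z)$, the right side is $W'(z)f(y)-(W\varphi)'(z)$. Since $W\le1$, $W'\le5/4$ and $0\le\varphi\le f(x)$, integration over $[\varepsilon,1-\varepsilon]$ yields
$$\langle h_f(x),y'-x\rangle\ge\big(1-W(0)-\tfrac52\varepsilon\big)f(y)-f(x).$$

Finally, $-\ln W(0)=(1-\lambda/4)(1+\lambda/2)\ge1+7/(128\kappa)$. By concavity of $1-e^{-s}$,
$$1-W(0)\ge\alpha+\frac{1-e^{-7/128}}{e\kappa}\ge\alpha+\frac1{60\kappa}.\qquad∎$$

**Proof of Lemma 3.2.** Drop the index $t$. By independence and multi-linearity,
$$\mathbb E[f(x\circ\xi)\mid z,\xi_i=1]-\mathbb E[f(x\circ\xi)\mid z,\xi_i=0]=x_i\partial_if(zx).$$
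So in step 2 we have $\mathbb E[Y(\xi_i-z)\mid z]=z(1-z)x_i\partial_if(zx)$. Integrating against the density of $z$ and multiplying by the probability $\varepsilon$ of step 2 gives (i).

Since $\pi Wa_i\le5\pi/4<4$, in step 2 we have
$$\|\hat h\|_{x,*}^2=\sum_ix_i^2\hat h_i^2\le\frac{16Y^2}{\varepsilon^2}\,\mathbb I[\varepsilon\le z\le1-\varepsilon]\sum_i\frac{(\xi_i-z)^2}{z(1-z)}.$$
When the indicator is one, each summand is at most $1/\varepsilon$. Thus $\eta\|\hat h\|_{x,*}\le\frac14\sqrt{\varepsilon/d}\le1/2$.

Each summand also has mean one given $z$, and $\mathbb E[Y^2\mid z,\xi]\le Mf(x\circ\xi)\le Mf(x)$. Hence $\mathbb E\|\hat h\|^2_{x,*}\le16Mdf(x)/\varepsilon$, which proves (ii). ∎

**Proof of Theorem 3.3.** Let $y$ attain $\mathrm{OPT}$, and let $y'$ be as in Lemma 3.1. Since $x_1\le\bar x$ and $y'\ge\bar x/(16\kappa^2)$, we have $\Phi(y')-\Phi(x_1)\le2d\ln(4\kappa)$.

Put $S=\mathbb E\sum_tf_t(x_t)$ and $Q=d^2\ln(4\kappa)$. Lemmas 2.1, 3.1 and 3.2 give
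$$\Big(\alpha+\frac1{60\kappa}-\frac52\varepsilon\Big)\mathrm{OPT}\le(1+\varepsilon)S+\frac{32MQ}{\varepsilon^2}.$$
The learner earns at least $(1-\varepsilon)S$ in expectation, and $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. This proves the first claim.

The bound $\mathcal R_\alpha(T)\le MT$ always holds, and it proves the second claim when $T<64Q$. Otherwise take $\varepsilon=\max\{1/(300\kappa),(Q/T)^{1/3}\}\le1/4$. If the first term attains the maximum, the coefficient of $\mathrm{OPT}$ is $\alpha$. If the second does, then $5\varepsilon\,\mathrm{OPT}\le5MQ/\varepsilon^2$. In both cases
$$\mathcal R_\alpha(T)\le\frac{37MQ}{\varepsilon^2}=37M\min\{300^2\kappa^2Q,\ Q^{1/3}T^{2/3}\}.\qquad∎$$

## C Missing Proofs in Section 4

**Proof of Lemma 4.1.** Almost everywhere, $W\le W'=(1+\theta)W\le1$. Define
$$a=1-W(0),\qquad A=\int_0^1W,\qquad\tau=a-A=\int_0^1\theta W,\qquad B_0=\frac{A(1+\tau)}a,\qquad B=B_0+\mu d.$$
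We have $a=1-e^{-1-\omega}\ge\alpha+0.36\omega$ and $\tau\le e^{-3/4}\omega\le0.48\omega$. It follows that $B\ge A\ge1/2$, that $1-B_0=\tau(1-A)/a\le\omega$, and that
$$\frac AB=\frac a{1+\tau+a\omega/(100A)}\ge\frac{\alpha+0.36\omega}{1+\omega/2}\ge\alpha+\frac\omega{25}.$$

Let $\varphi(z)=f(zX)$ and $m(z)=\langle\nabla f(zX),y\rangle\ge0$. Put $I=\int_\varepsilon^1Wm$ and $J=\int_\varepsilon^1W\varphi'$. With $r=\sum_iy_i/x_i$, the left side of the claimed inequality is
$$I-J+\mu(r-d)f(X).$$

*Case 1: $r>100d$.* By (1), $m\ge f(y)-\varphi$. Also $W(\varphi+\varphi')\le(W\varphi)'$. Thus
$$I-J\ge(A-\varepsilon)f(y)-f(X).$$
Since $\mu(r-d)\ge\omega-\mu d\ge1-B$, the claim follows.

*Case 2: $r\le100d$.* Now $y\le200dX$, so $zX\ge\theta(z)y$ for all $z\in[0,1]$. By (1), $f(y)-\varphi\le(1-\theta)m$, and therefore $m\ge(1+\theta)(f(y)-\varphi)$. Integrating gives
$$I-J\ge\int_\varepsilon^1\big(W'f(y)-(W\varphi)'\big)\ge(a-\varepsilon)f(y)-f(X).$$
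Since $W$ is nondecreasing and $\varphi'\ge0$ is nonincreasing, Chebyshev's integral inequality gives $J\le\int_0^1W\varphi'\le Af(X)$. Using $I\ge0$,
$$I-J\ge\frac Aa(I-J)-\frac\tau aJ\ge(A-\varepsilon)f(y)-B_0f(X).$$
The claim follows from $\mu(r-d)\ge-\mu d$. ∎

**Proof of Lemma 4.2.** Drop the index $t$ and write $h=h_f$. Let $u=Hv$, with $v$ uniform in the unit ball, and let $X_\pm=x\pm\delta u$. Since $x\pm u\in\mathcal K\subseteq\mathbb R_+^d$, we have $|u|\le x$ coordinatewise. Hence
$$(1-\delta)x\le X_\pm\le(1+\delta)x,\qquad\|b(x)\|_{x,*}\le d.\tag{2}$$

(i) For a $C^1$ function $G$, the divergence theorem gives $d\,\mathbb E_{\rm sphere}[G(v)v]=\mathbb E_{\rm ball}\nabla G(v)$. Applying it to $G(v)=f(z(x+\delta Hv))$ shows that
$$\mathbb E\hat h=\mathbb E\big[h(X_+)+\mu f(X_+)b(x)\big].$$
By Lemma 4.1, it remains to prove $\delta\,\mathbb E\langle h(X_+),u\rangle\ge-8\varepsilon\bar f$.

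Put $\rho=(1-\delta)/(1+\delta)$ and $\Delta(X)=h(\rho X)-h(X)\ge0$. With $\varphi(z)=f(zX)$,
$$\langle\Delta(X),X\rangle\le\int_0^1\big(\varphi'(\rho z)-\varphi'(z)\big)dz=\frac{\varphi(\rho)}\rho-\varphi(1)\le4\delta f(X).$$
By (2), $X_\pm\ge\rho X_\mp$. As $h$ is nonincreasing, this gives $|h(X_+)-h(X_-)|\le\Delta(X_+)+\Delta(X_-)$ coordinatewise. Using the symmetry of $u$ and $|u|\le2X_\pm$,
$$\big|\mathbb E\langle h(X_+),u\rangle\big|=\tfrac12\big|\mathbb E\langle h(X_+)-h(X_-),u\rangle\big|\le\sum_\pm\mathbb E\langle\Delta(X_\pm),X_\pm\rangle\le8\delta\bar f.$$
Since $\delta^2=\varepsilon$, this proves (i).

(ii) In both steps, $\|\hat h\|_{x,*}\le\Lambda dM/\varepsilon^{3/2}$. This gives the first bound.

By (2), any two points $X,X'$ of the ellipsoid $\{x+\delta Hv:\|v\|_2\le1\}$ satisfy $X\ge X'/3$. So $f(zX')\le f(X')\le3f(X)$, and every action in step 2 has reward at most $3\bar f$. Using $Y^2\le MY$,
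$$\mathbb E\|\hat h\|_{x,*}^2\le\frac{3\Lambda^2d^2M\bar f}{\varepsilon\delta^2}+\frac{(\mu d)^2M\bar f}{1-\varepsilon}\le\frac{4\Lambda^2d^2M\bar f}{\varepsilon^2}.\qquad∎$$

**Proof of Theorem 4.3.** Let $x^*$ attain $\mathrm{OPT}$ and put $y=(1-\varepsilon)x^*+\varepsilon x_1$. Then $f_t(y)\ge(1-\varepsilon)f_t(x^*)$. With $S=\mathbb E\sum_t\bar f_t$, Lemmas 2.1 and 4.2 give
$$(A-\varepsilon)(1-\varepsilon)\mathrm{OPT}\le(B+9\varepsilon)S+\frac{4M\nu d^2\Lambda^3}{\varepsilon^3}.$$
The learner earns at least $(1-\varepsilon)S$ in expectation. Since $B\ge A\ge1/2$,
$$\frac{(1-\varepsilon)^2(A-\varepsilon)}{B+9\varepsilon}\ge\frac AB\cdot\frac{(1-\varepsilon)^2(1-2\varepsilon)}{1+18\varepsilon}\ge\frac AB-22\varepsilon.$$
This proves the first claim.

Let $Q=\nu d^2\ln^3(2d)$. If $T<256Q$, the bound $MT$ suffices. Otherwise take $\varepsilon=\max\{\omega/550,(Q/T)^{1/4}\}$. Then $\Lambda=O(\ln2d)$, and as in Appendix B the regret is
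$$O(MQ/\varepsilon^3)=O(M\min\{Q^{1/4}T^{3/4},Qd^3\}).$$
The geometric mean of these two terms with weights $8/9$ and $1/9$ gives the last claim. ∎

## D Missing Proofs in Section 5

### D.1 Two building blocks

Call a function *diminishing* if it is nondecreasing and its increments in each variable are nonincreasing in every variable. Substituting scaled counts of disjoint sets into such a function gives a monotone submodular set function.

For $w_0\in(0,1)$ and $a,b\ge0$, let
$$\Gamma_0(a,b)=1-\big(1-((a\wedge1)-w_0)_+\big)e^{-b-(a\wedge w_0)}.$$
Its partial derivatives are $e^{-b-(a\wedge w_0)}\mathbb I[a<1]$ and $1-\Gamma_0$, so it is diminishing. It takes values in $[0,1]$, and
$$\Gamma_0(1,0)\ge1-w_0,\qquad\Gamma_0(a,b)=1-e^{-a-b}\quad\text{for }a\le w_0.\tag{3}$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,\infty)$. Put
$$\ell(s)=e^{-s/2}(1+\gamma\chi(s)),\qquad r=\ell/2+\ell'=\gamma e^{-s/2}\chi',\qquad p_\pm=\ell/2\pm r.$$
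Write $D=-d/ds$, so that $p_-=D\ell$. Choose the absolute constant $\gamma\in(0,1)$ small enough that
$$D^j\ell\ge0\quad(0\le j\le3),\qquad|D^jr|\le D^j\ell/4\quad(0\le j\le2).\tag{4}$$
This is possible. Outside $[1/3,2/3]$ the inequalities hold for every $\gamma$, and on that compact interval they are strict at $\gamma=0$. Since $r$ vanishes outside the interval and $r\le\ell/4\le1/4$,
$$0\le r(s)\le1-e^{-s}.\tag{5}$$

Let $w=\gamma/100$. For $a,u\in[0,1]$ and $b\ge0$, write $s=b+(a\wedge w)$ and $\bar s=b+w$, and put
$$V(a,b,u)=e^{-(u\wedge w)/2}\big[\ell(s)+(w-u)_+r(s)\big]-e^{-w/2}\big[(a-w)_+p_-(\bar s)+(u-w)_+p_+(\bar s)\big].$$
For $a,b,v\ge0$ and $u\in[0,1]$, define $\Gamma_1(a,b,u,v)=1-e^{-v/2}V(a\wedge1,b,u)$.

**Lemma D.1.** The function $\Gamma_1$ is diminishing, takes values in $[0,1]$, and vanishes at $0$. Moreover $\Gamma_1(1,0,1,0)\ge1-w$, and for $a,u\le w$,
$$\Gamma_1(a,b,u,v)=1-e^{-(u+v)/2}\big[\ell(a+b)+(w-u)r(a+b)\big].\tag{6}$$

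*Proof.* Substitution gives (6), $V(0,0,0)=1$ and $V(1,0,1)=we^{-w/2}\ell(w)\le w$. It remains to show that $V$ is nonnegative and nonincreasing, with all second differences nonnegative. These properties are preserved by capping $a$ at $1$ and multiplying by $e^{-v/2}$.

For $j=0,1,2$, let
$$Q_j(s,u)=e^{-(u\wedge w)/2}\big[D^j\ell(s)+(w-u)_+D^jr(s)\big].$$
For $u<w$, (4) gives
$$-\partial_uQ_j=e^{-u/2}\Big[\tfrac12D^j\ell(s)+\big(1+\tfrac{w-u}2\big)D^jr(s)\Big]\ge0.\tag{7}$$
Hence $Q_j(s,u)\ge e^{-w/2}D^j\ell(s)\ge0$. As $DQ_0=Q_1$ and $DQ_1=Q_2$, both $Q_0$ and $Q_1$ are nonincreasing in both arguments. The function $V$ is continuous and piecewise smooth, so it suffices to check its partial derivatives.

- The derivative $-\partial_aV$ equals $Q_1(a+b,u)$ for $a<w$ and $Q_1(\bar s,w)$ for $a>w$. It is therefore nonnegative and nonincreasing in $a,b,u$.
- For $u<w$, the derivative $-\partial_uV$ is (7) with $j=0$. This expression is nonincreasing in $u$ because $r\ge0$, and nonincreasing in $s$ by (7) with $j=1$. For $u>w$, the derivative is $e^{-w/2}p_+(\bar s)$, which is the value of the same expression at $(\bar s,w)$. So $-\partial_uV$ is also nonnegative and nonincreasing in $a,b,u$.
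- For $j=0,1,2$, we have $D^jp_\pm\ge0$ and
$$Q_j(s,u)\ge e^{-w/2}D^j\ell(\bar s)=e^{-w/2}\big(D^jp_-+D^jp_+\big)(\bar s).$$
Since $a,u\le1$, this gives $(-\partial_b)^jV\ge0$.

The first two items cover all first and second differences involving $a$ or $u$. The third covers the rest and shows $V\ge0$. ∎

### D.2 The instance

Set
$$q=\lceil48/w\rceil,\qquad m=\lfloor\kappa/q\rfloor,\qquad k=\Big\lfloor\frac d{2qm}\Big\rfloor,\qquad n=\Big\lfloor\frac d{2q}\Big\rfloor,\qquad w_0=\frac{48}m.$$
The coordinates consist of $E_1=[k]\times[q]\times[m]$, of $E_2=[n]\times[q]$, and of padding up to dimension $d$. Split $E_1$ and $E_2$ into blocks by their first index. Each padding coordinate forms its own block. Let $\mathcal K$ consist of all $x\ge0$ with mass at most one in every block. Its box ratio is $qm\le\kappa$.

Draw $\pi\in[m]^k$, $\vartheta\in[q]^k$ and $\beta\in[q]^n$ independently and uniformly. They define the hidden sets
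$$A_0=\{(j,i,l)\in E_1:l=\pi_j\},\qquad A_1=\{(j,i,l)\in E_1:i=\vartheta_j\},\qquad B=\{(j,\beta_j):j\in[n]\}.$$
For $R\sim x$, write $R_i=R\cap E_i$, and define the multi-linear extensions
$$G_0(x)=\mathbb E\,\Gamma_0\Big(\frac{|R\cap A_0|}k,\frac{|R_1\setminus A_0|}k\Big)+w_0\Pr(R\ne\emptyset),$$
$$G_1(x)=\mathbb E\,\Gamma_1\Big(\frac{|R\cap A_1|}k,\frac{|R_1\setminus A_1|}k,\frac{|R\cap B|}n,\frac{|R_2\setminus B|}n\Big).$$
The indicator $x^*$ of $(A_0\cap A_1)\cup B$ lies in $\mathcal K$. It satisfies $G_0(x^*)\ge1$ and $G_1(x^*)\ge1-w$.

Let $c_1\in(0,1)$ be a small constant, depending only on $\gamma$, that is fixed in Step 4 below. Put
$$T_0=\min\Big\{T,\Big\lfloor n^2\Big(\frac{c_1wm}{48}\Big)^3\Big\rfloor\Big\},\qquad\delta=c_1\min\{1,(n^2/T_0)^{1/3}\},\qquad N=\lceil80\delta T_0\rceil.$$
Choose $\kappa_0$ so that $c_1wm\ge48$. Then choose $c$ small enough. This makes $d$ as large as we need, and makes $k/m$ an arbitrarily large constant multiple of $\ln d$ or more. We then have
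$$\frac1d\le w_0\le w\delta,\qquad T_0\le d^4,\qquad\frac{\delta\sqrt N}n\le9c_1,\qquad\delta T_0=\Omega\big(\min\{T,(dT)^{2/3},d^2\kappa^2\}\big).\tag{8}$$
We may also assume that the thresholds $\tau_0=w_0k$, $\tau_1=wk$ and $\tau_2=wn$ are all at least $100\log_2d$. Put $\zeta=d^{-12}$.

Let $Z_t$ be independent copies of the variable in Lemma A.2, which has mean $1/2$. The rewards are
$$f_t=Z_tG_0+\delta G_1\quad(t\le T_0),\qquad f_t=0\quad(t>T_0).$$
They belong to $\mathcal F_{MDS}$ with $M=3$, and other values of $M$ follow by scaling. By averaging, it suffices to lower bound the expected regret of a deterministic learner on this random sequence. From now on we consider only the first $T_0$ rounds.

### D.3 Proof of Theorem 5.1

Say that $x$ *hits* $A_0$, $A_1$ or $B$ if its mass on that set exceeds $\tau_0/8$, $\tau_1/8$ or $\tau_2/8$, respectively. Two facts hold for each hidden set and its threshold $\tau$.

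- **(H1)** A fixed $x\in\mathcal K$ hits the random set with probability at most $2^{-\tau/8}\le\zeta$. Indeed, the mass $X$ is a sum of independent $[0,1]$ variables with $\mathbb EX\le\tau/48$. The Chernoff bound $\Pr(X\ge h)\le2^{-h}$ for $h\ge6\mathbb EX$ applies.
- **(H2)** If $x$ does not hit the set, then $R\sim x$ contains more than $\tau$ of its elements with probability at most $\zeta\Pr(R\ne\emptyset)$. This follows from Lemma A.1.

Call $x$ a *probe* if $x(E_1)\le5k/6$. With $s_1=|R_1|/k$ and $s_2=|R_2|/n$, define
$$\sigma(x)=\mathbb E[1-e^{-s_1}]+w_0\Pr(R\ne\emptyset),\qquad J(x)=\mathbb E[1-e^{-s_2/2}\ell(s_1)],$$
$$\Delta_B(x)=\mathbb E\Big[e^{-s_2/2}\Big(w-\frac{|R\cap B|}n\Big)r(s_1)\Big].$$
The functions $\sigma$ and $J$ do not depend on the hidden sets. By (8), $\Pr(R\ne\emptyset)\le d\,\sigma(x)$.

We compare the real game with two experiments, in which the same learner receives modified feedback.

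- **Experiment I:** the feedback at $x$ is $Z_t\sigma(x)+\delta G_1(x)$.
- **Experiment II:** the feedback is $Z_t\sigma(x)+\delta(J(x)-\Delta_B(x))$ on the first $N$ probes, and $Z_t\sigma(x)+\delta J(x)$ in all other rounds.

At $x=0$ all three feedbacks are zero. Elsewhere $\sigma(x)>0$.

**Step 1: the set $A_0$ is not found.** If $x$ does not hit $A_0$, then (3) and (H2) give
$$|G_0(x)-\sigma(x)|\le\zeta\Pr(R\ne\emptyset).$$
By Lemma A.2(ii), the real feedback and that of Experiment I are then within total variation distance $O(d\zeta)$.

In Experiment I the actions are independent of $A_0$. By (H1), some action hits $A_0$ with probability at most $T_0\zeta$. Couple the two games round by round. Except with probability $O(T_0d\zeta)$, their actions agree and never hit $A_0$.

In the real game, $Z_t$ is independent of $y_t$ and the hidden sets. Using $x^*$ as the comparator and $T_0^2d\zeta\le d^{-3}$, the expected real regret is at least
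$$\mathbb E_{\rm I}\sum_{t\le T_0}\rho(y_t)-O(d^{-3}),\qquad\text{where }\ \rho(x)=\frac{\alpha-\sigma(x)}2+\delta\big(\alpha-w-G_1(x)\big).\tag{9}$$

**Step 2: regret in Experiment I.** Jensen's inequality gives $\sigma(x)\le1-e^{-x(E_1)/k}+w_0$. Since $(e^{-5/6}-e^{-1})/2>1/40$ and $w_0\le w\delta$,
$$\rho(x)\ge\frac{\mathbb I[x\text{ is a probe}]}{40}+\delta\big(\alpha-2w-G_1(x)\big)\ge\frac{\mathbb I[x\text{ is a probe}]}{40}-\delta.\tag{10}$$

Suppose $x$ hits neither $A_1$ nor $B$. By (6), (H2) and $r\ge0$, we have $G_1(x)\le J(x)+2\zeta$. The variables $s_1,s_2$ are independent with means at most one, and $\ell$ is convex and nonincreasing. Hence
$$J(x)\le1-e^{-1/2}\ell(1)=\alpha-\gamma/e.$$
For such $x$, (10) gives $\rho(x)\ge\delta(\gamma/e-2w-2\zeta)\ge\gamma\delta/4$.

Let $F$ be the event that there are fewer than $N$ probes and some action hits $A_1$ or $B$. If there are at least $N$ probes, then (10) gives $\sum_t\rho(y_t)\ge N/40-\delta T_0\ge\delta T_0$. Thus the sum is at least $\gamma\delta T_0/4$ outside $F$, and at least $-\delta T_0$ on $F$.

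We show below that
$$\Pr\nolimits_{\rm I}(F)\le\gamma/10.\tag{11}$$
Given this, (9) is at least $\gamma\delta T_0/8-O(d^{-3})$, and (8) proves the theorem.

**Step 3: passing to Experiment II.** If $x$ hits neither $A_1$ nor $B$, then (6) and (H2) give
$$|G_1(x)-J(x)+\Delta_B(x)|\le4\zeta\Pr(R\ne\emptyset).$$
If $x$ is not a probe, the lower-tail Chernoff bound gives
$$|\Delta_B(x)|\le\Pr(s_1<2/3)\le e^{-k/60}\le\zeta\le2\zeta\Pr(R\ne\emptyset).$$
So, before the first hit and before the $(N+1)$-st probe, the feedback laws in the two experiments are within total variation distance $O(d\zeta)$. The actions in Experiment II are independent of $A_1$. Coupling and (H1) yield
$$\Pr\nolimits_{\rm I}(F)\le\Pr\nolimits_{\rm II}(\text{some action hits }B)+O(T_0d\zeta).\tag{12}$$

**Step 4: $N$ probes do not reveal $B$.** Let $\mathcal H$ be the transcript of Experiment II. Suppose $B$ and $B'$ differ in one block. By (5),
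$$|\Delta_B(x)-\Delta_{B'}(x)|\le\frac{\mathbb E\,r(s_1)}n\le\frac{\sigma(x)}n.$$
By Lemma A.2(i), the corresponding feedback laws have affinity at least $1-5\delta^2/n^2$ on each of the first $N$ probes. They are identical in all other rounds.

Backward induction on the round shows that, from any history with $j$ of these $N$ probes left, the laws of the remaining transcript have affinity at least $(1-5\delta^2/n^2)^j$. By (8), the two laws of $\mathcal H$ therefore have total variation distance at most
$$\sqrt{10N}\,\delta/n\le30c_1.$$

Fix $\beta_{-j}$. The $q$ laws obtained by varying $\beta_j$ have a common part of mass at least $1-30qc_1$. By convexity of mutual information in the channel,
$$I(\beta_j;\mathcal H\mid\beta_{-j})\le30c_1q\ln q.$$
The coordinates of $\beta$ are independent, so
$$I(\beta;\mathcal H)=\sum_jI(\beta_j;\mathcal H\mid\beta_{<j})\le\sum_jI(\beta_j;\mathcal H\mid\beta_{-j})\le30c_1nq\ln q.$$

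Under the product of the marginal laws of $\beta$ and $\mathcal H$, (H1) bounds the probability of hitting $B$ by $T_02^{-\tau_2/8}\le2^{-wn/16}$. Fano's inequality states that $P(E)\le(\mathrm{KL}(P\|Q)+\ln2)/\ln(1/Q(E))$. Applied to the joint law and this product law, it gives
$$\Pr\nolimits_{\rm II}(\text{some action hits }B)\le\frac{16\,(30c_1nq\ln q+\ln2)}{wn\ln2}.$$
The right side is at most $\gamma/20$ when $c_1$ is small enough and $d$ is large enough. Together with (12), this proves (11). ∎

## E Missing Proofs in Section 6

**Proof of Corollary 6.1.** Following Wan et al. (2023), represent an action by slots, each empty or holding one item. A partition matroid has $r_k$ slots for the part $G_k$. The sequential problem has one slot per position, with the dummy standing for an empty slot. In both cases the reward is a sum of monotone submodular functions, each applied to the items in a fixed collection of slots.

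Let $\mathcal K$ have one simplex per slot. At $x\in\mathcal K$, fill the slots independently according to $x$, and let $f(x)$ be the expected reward. The sampled action is feasible, and its reward is an unbiased observation of $f(x)$ in $[0,M]$. The function $f$ is multi-linear. Its derivative $\partial_{j,e}f(x)\ge0$ is the expected gain from putting $e$ in slot $j$ instead of leaving that slot empty.

The polynomial $f$ need not be DR-submodular outside $\mathcal K$, so we check (1) directly for $x\in\mathcal K$ and a vertex $y$. Consider one summand $g$ and its collection of slots. Let $S_j$ be the random content of slot $j$, let $S$ be the set of items in these slots, and let $S_{-j}$ be the set of items in those other than $j$. Let $O=\{o_j\}$ be the items that $y$ places in these slots. By monotonicity and submodularity,
$$g(O)-g(S)\le\sum_j\mathbb I[S_j\ne o_j]\,\big(g(S_{-j}\cup\{o_j\})-g(S_{-j})\big),$$
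where the sum is over the slots that $y$ fills. Taking expectations, using independence, and adding over the summands gives
$$f(y)-f(x)\le\sum_j(1-x_{j,o_j})\,\partial_{j,o_j}f(x)=\langle\nabla f(x),(y-x)_+\rangle.$$

Appendix B uses only this inequality at the comparator, multi-linearity, and the nonnegativity of $f$ and $\nabla f$ on $\mathcal K$. So Theorem 3.3 applies, proving (i). It also proves (iii), where $d\le n^2$ and $\kappa\le n$.

For (ii), the upper bound is (i). For the lower bound, the vertices of the body in Appendix D are exactly the independent sets of a partition matroid with unit capacities. A discrete learner is a continuous learner that plays only vertices, so Theorem 5.1 applies. ∎
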